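# How Much Are Gold Samples Worth When Noisy Meta Labels Are Reused?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghosh and Lan showed that, for a symmetric meta loss, uniform label noise only rescales the expected meta-gradient. Their identity concerns parameters that are independent of the noise. In training, the meta labels are corrupted once and then reused, and the identity can fail by a constant however large the meta set is. We give meta-gradient estimators that remain accurate along the training trajectory, without knowing the noise rate. With $M$ noisy meta samples, their average squared error is $O(M^{-2/3})$, for any number of parameters and steps. If $G$ of the labels can be verified, it falls to $\widetilde O(M^{-2/3}G^{-1/3})$. The squared gradient norm of the clean meta loss can be driven to the same levels. We prove matching lower bounds, up to a constant for $G=0$ and up to logarithmic factors for all $G$ below a constant fraction of $M$.

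## 1 Introduction

Sample weighting protects a classifier from label noise by reducing the influence of suspicious training samples. Methods that learn the weights score them on a separate meta set, and they differ in what they require of that set.

One family requires clean, or gold, meta labels. It includes L2RW [1] and Meta-Weight-Net (MW-Net) [2].

The other family accepts noisy meta labels. The main theorem of Ghosh and Lan [3] concerns symmetric losses, such as the mean absolute error (MAE). Under uniform noise of rate $\eta$, the expected noisy meta-gradient is $1-\eta$ times the clean one. Their convergence proof applies this identity at every iterate, which is justified if labels are corrupted afresh whenever they are drawn. When one noisy meta set is reused, the iterates depend on its noise and the identity no longer applies.

**Contributions.** We extend the guarantee of [3] to reused labels and determine the best possible accuracy.

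- Without gold labels, we estimate $1-\eta$ times the clean meta-gradient along any adaptive trajectory with average squared error $O(M^{-2/3})$. With $G$ gold labels, the error is $\widetilde O(M^{-2/3}G^{-1/3})$ (Theorem 1).
- The weighting network then converges on the *clean* meta loss, up to these error levels (Theorem 2).
- No algorithm improves either exponent, even if it chooses adaptively which labels to verify (Theorem 3).

Up to logarithms, a clean gradient norm of $\varepsilon$ therefore costs $M\sqrt{1+G}\asymp\varepsilon^{-3}$. For $1\ll G\ll M$, the rate $M^{-2/3}G^{-1/3}$ is below the rate $M^{-2/3}$ associated with private multiplicative weights. It is also below the error $1/G$ of a gradient computed from a random gold subset.

## 2 Problem Setup and Label Noise

Fix meta features $x_1,\dots,x_M$ and clean one-hot labels $y_j\in\{e_1,\dots,e_K\}$, where $M,K\ge2$. Put $\tau=1-\eta\in(0,1]$. Independently for each $j$, the observed label $\tilde y_j$ is $y_j$ with probability $\tau$ and is otherwise drawn uniformly from all classes. This happens once, and $\tau$ is unknown. We stack the labels into $y,\tilde y\in\mathbb R^{MK}$.

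At step $t$, let $J_{t,j}\in\mathbb R^{p\times K}$ have as its $c$-th column the gradient of the meta loss on $x_j$ with label $c$. Gradients may be taken with respect to either network. We assume
$$J_{t,j}\mathbf 1=0,\qquad \|J_{t,j}\|_F\le\rho. \tag{1}$$
The first condition holds for symmetric losses, meaning that $\sum_c\ell(c,\cdot)$ is constant. The second holds with $\rho=\sqrt K\rho_0$ if each gradient has norm at most $\rho_0$, as in [3]. For MAE on softmax outputs, twice the operator norm of the logit Jacobian suffices, with no factor $\sqrt K$. The clean meta-gradient is
$$\bar g_t=\frac1M\sum_{j=1}^M J_{t,j}y_j .$$

A *learner* is any rule that chooses the matrices $J_{t,j}$, subject to (1), from the earlier answers $g_1,\dots,g_{t-1}$. It may also use any information independent of the meta noise and of the estimator's random bits. This allows any classifier loss and any such corruption of the training set. In the proofs we condition on this information, so the learner is deterministic.

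An *estimator* knows $\rho$ and the horizon $T$. It sees $\tilde y$ and the matrices chosen so far, and returns $g_t$. It may look up $G$ clean labels in total. Its error is
$$\mathcal E=\frac1T\sum_{t=1}^T\mathbb E\|g_t-(1-\eta)\bar g_t\|^2 .$$
Below, $C$ denotes absolute constants whose values may change between lines.

## 3 Methodology

**Meta-Weight-Net with a symmetric loss.** Let $\hat w^t(\Theta)$ be the classifier after one training step weighted by the network with parameter $\Theta$. With gold labels, MW-Net takes a gradient step on
$$F_t(\Theta)=\frac1M\sum_j\ell\big(y_j,f(x_j,\hat w^t(\Theta))\big)$$
and sets $w^{t+1}=\hat w^t(\Theta^{t+1})$. The method of [3] substitutes $\tilde y_j$ for $y_j$.

Symmetry and smoothness do not make this substitution safe under reuse. Take two classes, written as $\pm1$, and let the classifier give class $+1$ probability $(1+\phi_j(\Theta))/2$ on $x_j$. The MAE is then $1-y_j\phi_j(\Theta)$. Let every clean label be $+1$, and set
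$$\phi_j(\Theta)=\tfrac14\big((2+\cos\Theta_0)\sin\Theta_j+\sin\Theta_0\big).$$
These functions are 1-smooth. Run gradient descent on the noisy MAE from zero, with a fixed step in $(0,1]$.

Each $\tilde y_j\Theta_j$ increases to $\pi/2$, and the noisy gradient tends to zero. Hence $\sin\Theta_0-m\cos\Theta_0\to0$, where $m=M^{-1}\sum_j\tilde y_j$. The clean derivative in $\Theta_0$ therefore tends in absolute value to
$$\frac{1-m^2}{4\sqrt{1+m^2}}.$$
Since $m\to1-\eta$ as $M$ grows, this stays bounded away from zero for every fixed $\eta>0$.

**Meta-gradients from reused labels.** We avoid this failure by limiting what the answers reveal about the noise.

**Theorem 1.** *For all $M,K,T,p$, there are estimators with the following guarantees for every $\eta<1$, all clean labels and every learner.*

*(a) Using no gold labels,*
$$\mathcal E\le 8\rho^2M^{-2/3}.$$

*(b) Using any $G$ gold labels whose indices are fixed in advance, $1\le G\le M$,*
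$$\mathcal E\le C\rho^2\ln^5(MK)\,M^{-2/3}G^{-1/3}.$$

Both parts use the Donsker–Varadhan inequality in the form
$$\mathbb E\,h(X,O)\le I(X;O)+\sup_o\ln\mathbb E\,e^{h(X,o)}, \tag{2}$$
where $I$ is mutual information. We bound $I$ by a leave-one-out argument, following Feldman and Steinke [4].

**Lemma 1.** *Let $X$ have independent, finitely valued blocks $X_j$. Let $O_i=B_iX+\zeta_i$, where $B_i$ is a function of $O_1,\dots,O_{i-1}$ and $\zeta_i$ is fresh standard Gaussian noise. Write $B_{i,j}$ for the columns acting on $X_j$. For any fixed vectors $x_j^\circ$,*
$$I(X;O)\le\frac12\sum_{i,j}\mathbb E\|B_{i,j}(X_j-x_j^\circ)\|^2 .$$

*Proof.* Independence and the chain rule give
$$I(X;O)=\sum_jI(X_j;O,X_{<j})\le\sum_jI(X_j;O\mid X_{-j}).$$
The $j$-th term on the right is at most the expected KL divergence from the law of $O$ given $X$ to its law when $X_j$ is replaced by $x_j^\circ$. By the KL chain rule, this divergence is $\frac12\sum_i\mathbb E\|B_{i,j}(X_j-x_j^\circ)\|^2$. ∎

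*Proof of Theorem 1(a).* Put $A_t=[J_{t,1},\dots,J_{t,M}]/(\rho\sqrt M)$, so that $\|A_t\|_F\le1$. Set
$$N=T\lceil M^{2/3}/T\rceil,\qquad \gamma=M^{2/3}/N\le1,\qquad \sigma^2=NM^{-1/3}.$$
The estimator keeps a vector $v\in\mathbb R^{MK}$ of surrogate labels, initially zero. At step $t$ it repeats the following update $N/T$ times, each time with a fresh standard Gaussian $\zeta$:
$$O=A_t\tilde y/\sigma+\zeta,\qquad v\leftarrow v-\gamma A_t^\top(A_tv-\sigma O).$$
Let $a_t$ be the average of $A_tv$ over the values of $v$ just before these updates. The answer is $g_t=\rho a_t/\sqrt M$.

Because $\gamma\le1$ and $\|A_t\|_F\le1$, each update satisfies
$$\mathbb E\|v_{\rm new}-\tilde y\|^2\le\mathbb E\|v-\tilde y\|^2-\gamma\,\mathbb E\|A_t(v-\tilde y)\|^2+\gamma^2\sigma^2 .$$
Summing, using $\|\tilde y\|^2=M$, and applying Jensen's inequality gives
$$\frac1T\sum_t\mathbb E\|a_t-A_t\tilde y\|^2\le\frac M{\gamma N}+\gamma\sigma^2=2M^{1/3}. \tag{3}$$

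Let $\xi=\tilde y-\mathbb E\tilde y$. Symmetry gives $A_t\tilde y=\tau A_ty+A_t\xi$. Hoeffding's lemma gives $\mathbb Ee^{\langle z,\xi\rangle}\le e^{\|z\|^2/4}$ for every $z$. So for a fixed $A$ with $\|A\|_F\le1$ and an independent standard Gaussian $\zeta$,
$$\mathbb Ee^{\|A\xi\|^2/2}=\mathbb Ee^{\langle\zeta,A\xi\rangle}\le\mathbb Ee^{\|A^\top\zeta\|^2/4}=\det(I-AA^\top/2)^{-1/2}\le\sqrt2 .$$
Lemma 1 with $x_j^\circ=0$ gives $I(\tilde y;O)\le N/(2\sigma^2)=M^{1/3}/2$. Each $A_t$ is a function of the observations, so (2) yields
$$\mathbb E\|A_t\xi\|^2\le M^{1/3}+\ln2\le2M^{1/3}.$$
Together with (3), this gives $\mathcal E\le(\rho^2/M)\cdot8M^{1/3}$. ∎

Part (b) is proved in Supplement A. The gold labels locate $\tau$ to within about $G^{-1/2}$, which separates the noise into a known part and a weak unknown part. We turn the known part into a supply of fresh Gaussian noise, so that only the weak part can be overfitted.

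For convergence we make three assumptions.

1. Each $F_t$ is nonnegative and $L$-smooth, and is chosen by the learner before it receives $g_t$.
2. Condition (1) holds for the gradients with respect to $\Theta$ at $\Theta^t$, so that $\bar g_t=\nabla F_t(\Theta^t)$.
3. The initial value and drift satisfy $\mathbb E\big[F_1(\Theta^1)+\sum_{t<T}\big(F_{t+1}(\Theta^{t+1})-F_t(\Theta^{t+1})\big)\big]\le\Delta$.

**Theorem 2.** *Under assumptions 1–3, for any estimator, the update $\Theta^{t+1}=\Theta^t-g_t/L$ satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F_t(\Theta^t)\|^2\le\frac{2L\Delta}{(1-\eta)T}+\frac{\mathcal E}{(1-\eta)^2}.$$
*In particular, $\mathcal E$ may be replaced by either bound in Theorem 1 when the corresponding estimator is used.*

*Proof.* Use smoothness, $\tau\le1$, and the identity $2\tau\langle\bar g_t,g_t\rangle=\tau^2\|\bar g_t\|^2+\|g_t\|^2-\|g_t-\tau\bar g_t\|^2$. They give
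$$F_t(\Theta^{t+1})\le F_t(\Theta^t)-\frac{\tau}{2L}\|\bar g_t\|^2+\frac{\|g_t-\tau\bar g_t\|^2}{2\tau L}.$$
Sum over $t$, take expectations, and apply assumption 3 and $F_T\ge0$. ∎

*Remark.* For a fixed objective $F$, one can take $\Delta=F(\Theta^1)$. Assumption 3 also covers the schedule of [3], whose classifier step size is at most $k/T$. Suppose the sample weights lie in $[0,1]$ and the loss gradients in $w$ are bounded by $\rho_0$. Then $\hat w^{t+1}(\Theta^{t+1})$ and $\hat w^t(\Theta^{t+1})$ differ by at most $k\rho_0/T$, so $\Delta=\mathbb EF_1(\Theta^1)+k\rho_0^2$ suffices.

## 4 Optimality

The second term in Theorem 2 does not vanish with more training. This is unavoidable.

**Theorem 3.** *There is an absolute constant $c>0$ such that, whenever $1+G\le cM$, there is a two-class MAE problem with $M$ meta samples and the following properties.*

- *The losses take values in $[0,2]$, are 4-smooth in $\Theta$, and satisfy (1) with $\rho=3$.*
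- *Suppose a randomized algorithm knows the loss functions, sees $\tilde y$, adaptively verifies at most $G$ labels, and outputs $\widehat\Theta$. Then for some clean labels and some $\eta\in[1/4,1/2]$, the clean meta loss $F$ satisfies*
$$\mathbb E\|\nabla F(\widehat\Theta)\|^2\ge c\,M^{-2/3}(1+G)^{-1/3}.$$

The proof is in Supplement B.

Theorem 3 also shows that Theorem 1 is tight. On this problem, Theorem 2 turns any estimator into an algorithm whose uniformly random iterate has expected squared gradient norm at most $32/T+4\mathcal E$. For $T\ge CM$, every estimator therefore has worst-case error $\Omega(M^{-2/3}(1+G)^{-1/3})$.

## 5 Related Works

The closest work is Ghosh and Lan [3], which builds on the noise tolerance of symmetric losses [5]. Loss correction [6], peer losses [7] and the determinant loss [8] give related identities for other noise models. Those identities concern a fixed classifier or the population risk, and do not control reuse of one realization of the noise. Estimating the noise from a few gold labels is the idea of gold loss correction [9].

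Reuse of data is the subject of adaptive data analysis [10, 11]. For i.i.d. samples, private multiplicative weights [12] gives squared error $M^{-2/3}$, up to logarithms of the number of queries and the universe size [11]. Gradient estimation reduces to such queries [13]. The exponent and the surrogate-data design in Theorem 1(a) are thus familiar. That part treats fixed clean labels and removes every logarithm. The use of mutual information follows [4, 14].

Lyu and Talwar [15] prove that this exponent is necessary when answers must be accurate for both the sample and the population. Recent work studies adaptive queries further under privacy [16] and under i.i.d. sampling [17]. Our main additions are the faster rate in Theorem 1(b) and a lower bound for a single stationary point that matches it as $G$ varies.

Several tools in the supplement come from earlier work:

- Converting discrete observations into Gaussian ones follows Ma and Wu [18] and Brennan, Bresler and Huleihel [19].
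- Lemma 2 is a sequential form of Gaussian data fission [20].
- Lemma 3 is the standard potential argument for online ridge regression [21].
- Lemma 4 is in the spirit of multiscale query decompositions [22] and Frequent Directions [23].
- The score calculation for Theorem 3 is a fingerprinting argument [15, 24].

## 6 Discussions and Future Works

Gold labels are not needed for consistency, even when the noisy meta set is reused indefinitely. They do improve the optimal squared error, by a factor of about $G^{1/3}$, because they carry information about the noise rate.

Our guarantees average over steps and refer to the clean loss on the given meta set. They assume uniform meta noise, as in [3]. Both estimators use the whole meta set at every step, and the second manipulates $MK\times MK$ matrices. We have not evaluated them experimentally. The example in Section 3 and Theorem 3 concern general smooth parametrizations, rather than a particular MW-Net architecture. Removing the logarithms from Theorem 1(b) and treating unknown flip noise remain open.

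# Supplementary Material

## A Meta-Gradients with $G$ Gold Labels

We use the vector Bernstein inequality [25]. If $X_j$ are independent centered Euclidean vectors with $\|X_j\|\le a$ and $\sum_j\mathbb E\|X_j\|^2\le v$, then
$$\Pr\Big(\big\|\textstyle\sum_jX_j\big\|\ge z\Big)\le2\exp\Big(-\dfrac{z^2}{2v+2az/3}\Big). \tag{4}$$

**Lemma 2.** *Let $Z\sim N(sx,I)$, with $s>0$ known and $x$ unknown. Let matrices $B_i$ be chosen from the earlier outputs, subject to $\sum_iB_i^\top B_i\preceq s^2I/2$. From $Z$ one can generate outputs $O_i$ whose conditional law given the earlier outputs is $N(B_ix,I)$.*

*Proof.* We maintain a vector $S$ with conditional law $N(Px,P)$, starting from $S=sZ$ and $P=s^2I$. Given $B$, output
$$O=BP^{-1}S+\zeta,\qquad \zeta\sim N(0,I-BP^{-1}B^\top),$$
with $\zeta$ drawn independently. The covariance is valid because $P-B^\top B\succ0$. Then $O\sim N(Bx,I)$ and $\operatorname{Cov}(S,O)=B^\top$.

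Set $S'=S-B^\top O$ and $P'=P-B^\top B$. The vectors $S'$ and $O$ are jointly Gaussian and uncorrelated, and $S'\sim N(P'x,P')$. The invariant therefore survives conditioning on $O$. ∎

**Lemma 3.** *Let $O_t=B_tx+\zeta_t$, where $B_t$ is bounded and determined by the past, and $\zeta_t$ is standard Gaussian given the past. For $\nu>0$, put*
$$V_t=\nu I+\sum_{i\le t}B_i^\top B_i,\qquad \hat x_t=V_t^{-1}\sum_{i\le t}B_i^\top O_i .$$
*Then*
$$\sum_{t=1}^T\mathbb E\|B_t(\hat x_t-x)\|^2\le\nu\|x\|^2+2\,\mathbb E\ln\det(V_T/\nu).$$

*Proof.* Define
$$z_t=V_t(\hat x_t-x)=-\nu x+\sum_{i\le t}B_i^\top\zeta_i,\qquad \Phi_t=z_t^\top V_t^{-1}z_t,\qquad h_t=\operatorname{tr}(B_tV_t^{-1}B_t^\top).$$
With $Q=B_t^\top B_t$,
$$V_{t-1}^{-1}-V_t^{-1}=V_t^{-1}(Q+QV_{t-1}^{-1}Q)V_t^{-1}\succeq V_t^{-1}QV_t^{-1}.$$
Also $B_tV_t^{-1}B_t^\top\preceq I$. Writing $\mathbb E_t$ for expectation given the past, we obtain
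$$\mathbb E_t\Phi_t\le\Phi_{t-1}-\|B_tV_t^{-1}z_{t-1}\|^2+h_t,$$
$$\mathbb E_t\|B_t(\hat x_t-x)\|^2\le\|B_tV_t^{-1}z_{t-1}\|^2+h_t .$$
Add these and sum over $t$. Finally, $\Phi_0=\nu\|x\|^2$ and $h_t=\operatorname{tr}(I-V_t^{-1}V_{t-1})\le\ln\det V_t-\ln\det V_{t-1}$. ∎

**Lemma 4.** *Let $\lambda_k=2^k\lambda_0$ for $0\le k\le H$, with $\lambda_H\ge T$. Matrices $A_1,\dots,A_T$ with $\|A_t\|_F\le1$ can be split online as $A_t=\sum_{k=0}^HR_{t,k}$ so that*

- *$\|R_{t,k}\|_F\le1$;*
- *$\sum_tR_{t,k}^\top R_{t,k}\preceq2\lambda_kI$;*
- *for $k\ge1$, this sum has rank at most $2T/\lambda_k$.*

*Proof.* Pass each matrix through levels $0,\dots,H$. Level $k<H$ stores a subspace $\mathcal U$ and a matrix $0\preceq P\preceq\lambda_kI$ with range in $\mathcal U^\perp$. Both are initially zero. Let $\Pi$ be the projection onto the current $\mathcal U$. On receiving $A$, the level does the following.

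1. Split the singular value decomposition of $A(I-\Pi)$ as $R+R'$, where $R$ has the singular values at most $\sqrt{\lambda_k}$.
2. Keep $R_{t,k}=R$ and pass on $A-R=A\Pi+R'$.
3. Add $R^\top R$ to $P$. Remove from $P$ every spectral component with eigenvalue above $\lambda_k$, and add its eigenvector to $\mathcal U$.

Level $H$ keeps everything it receives.

Both $R$ and $A-R$ are $A$ times an orthogonal projection, which gives the first claim.

The removed components have eigenvalues at most $2\lambda_k$. Their ranges are orthogonal to each other and to the range of the final $P$. Together with the final $P$, they sum to $\sum_tR_{t,k}^\top R_{t,k}$. This gives the second claim for $k<H$, and $\lambda_H\ge T$ gives it for $k=H$.

The final $\mathcal U$ has dimension at most $\sum\|R\|_F^2/\lambda_k$, and each $R'$ has rank at most $\|R'\|_F^2/\lambda_k$. Since $\|R\|_F^2+\|R'\|_F^2\le1$, all rows passed on by level $k$ lie in a space of dimension at most $T/\lambda_k=2T/\lambda_{k+1}$. By induction over time, a level's stored subspace and kept rows lie in the span of the rows it has received. This gives the third claim. ∎

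**Proof of Theorem 1(b).** Assume that the gold indices are $1,\dots,G$. If $G=M$, Step 1 and the gold term in Step 5 suffice.

*Step 1: locate the noise rate.* If $\hat a$ is the fraction of gold labels that agree with their noisy versions, then $\hat\tau=(K\hat a-1)/(K-1)$ is unbiased for $\tau$. Put
$$\omega=\sqrt{8\ln(2M)/G},\qquad \tau_0=\min\{1,\max(\hat\tau,0)+\omega/2\}.$$
By Hoeffding's inequality, $\tau\le\tau_0\le\tau+\omega$ with probability at least $1-1/M$. Condition on an outcome of the first $G$ noisy labels for which this holds. Define
$$\delta=1-\tau/\tau_0,\qquad \bar\delta=\min\{1,\omega/\tau_0\}.$$
Then $\bar\delta\ge\max\{\delta,M^{-1/2}\}$.

For $j>G$, we may generate $\tilde y_j$ in two stages. Uniform noise of rate $\delta$ turns $y_j$ into a latent label $y_j'$. Uniform noise of the known rate $1-\tau_0$ then turns $y_j'$ into $\tilde y_j$.

From now on, stacked vectors contain only the blocks $j>G$. Let $A_t=[J_{t,G+1},\dots,J_{t,M}]/(\rho\sqrt M)$ and $\xi=y'-\mathbb Ey'$. Symmetry gives
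$$\tau_0A_ty'=\tau A_ty+\tau_0A_t\xi. \tag{5}$$

*Step 2: make the known noise Gaussian.* Put $b=1+\sqrt{2\ln(2KM^2)}$ and $s=\tau_0/(2b)$. Let $p_c$ be the density of $N(se_c,I_K)$ conditioned on the cube $[-b,b]^K$, and let $\bar p=K^{-1}\sum_cp_c$. The discarded probability is the same for every $c$ and is at most $M^{-2}$.

On the cube, $p_c/p_{c'}\ge e^{-2sb}\ge1-\tau_0$. Therefore
$$\bar p+(p_c-\bar p)/\tau_0$$
is a probability density. When $\tilde y_j=e_c$, the estimator draws $Z_j$ from it. Averaging over the second noise stage shows that $Z_j$ has density exactly $p_c$ given $y_j'=e_c$.

The law of $(y',Z)$ is thus within total variation $1/M$ of the model $Z\mid y'\sim N(sy',I)$. Steps 3 and 4 work in that model.

*Step 3: estimate $A_ty'$.* Set
$$u=\frac{4b^2+(\omega^2M)^{1/3}}{\tau_0^2}\ge s^{-2}\ge1,\qquad H=\lceil\log_2M\rceil,\qquad \lambda_0=\frac{Tu}M .$$
Split $A_t$ by Lemma 4. For $1\le k\le H$, put $B_{t,k}=R_{t,k}/\sqrt{4Hu\lambda_k}$. On every trajectory,
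$$\sum_tB_{t,k}^\top B_{t,k}\preceq\frac I{2Hu},\qquad \sum_{t,k}\|B_{t,k}\|_F^2\le\sum_{k\ge1}\frac T{4Hu\lambda_k}\le\frac M{u^2}. \tag{6}$$
Summing the first bound over $k$ verifies the condition of Lemma 2. So we can generate $O_{t,k}=B_{t,k}y'+\zeta_{t,k}$ with fresh standard Gaussian noise.

At each level $k\ge1$, form the ridge estimate $\hat y_{t,k}$ of Lemma 3 with $\nu=1/(Mu)$. Set
$$a_t=\sum_{k=1}^HR_{t,k}\hat y_{t,k}.$$
By (6) and the rank bound, the log determinant at level $k$ is at most $(2T/\lambda_k)\ln(1+M/2)\le2TH/\lambda_k$. Since $\|y'\|^2\le M$ and $\lambda_k\le2Tu$, Lemma 3 applied conditionally on $y'$ gives
$$\sum_t\mathbb E\|R_{t,k}(\hat y_{t,k}-y')\|^2\le4Hu\lambda_k\Big(\frac1u+\frac{4TH}{\lambda_k}\Big)\le24H^2Tu .$$
The omitted level satisfies $\sum_t\|R_{t,0}y'\|^2\le2\lambda_0M=2Tu$. Minkowski's inequality now gives
$$\frac1T\sum_t\mathbb E\|a_t-A_ty'\|^2\le40H^4u. \tag{7}$$

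*Step 4: bound overfitting to the unknown noise.* Let $W_j$ be the sum, over $t$ and $k$, of the squared Frobenius norms of the $j$-th column block of $B_{t,k}$. By (6), $\sum_jW_j\le M/u^2\le M$. Lemma 1 with $x_j^\circ=y_j$ gives
$$I(y';O)\le\sum_j\mathbb E\big[\mathbf 1\{y_j'\ne y_j\}W_j\big].$$

We must check that the measurements cannot concentrate on the corrupted blocks. The variable $W_j$ depends on $y_j'$ only through $Z_j$. The possible densities of $Z_j$ have ratios at most $e$ on the cube, and each puts mass at most $M^{-2}$ outside it. Hence $\mathbb E[W_j\mid y_j']\le e\,\mathbb EW_j+1/M$, and so
$$I(y';O)\le\bar\delta\,(eM/u^2+1). \tag{8}$$

Fix a matrix $A$ whose column blocks $A_j$ have Frobenius norm at most $M^{-1/2}$. Then $A\xi$ is the centered sum of the vectors $A_j(y_j'-y_j)$. Their norms are at most $\sqrt{2/M}\,\mathbf 1\{y_j'\ne y_j\}$. Applying (4) with $v=2\bar\delta$ and $a=3/\sqrt M$ gives
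$$\Pr(\|A\xi\|\ge z)\le2e^{-z^2/(20\bar\delta)}\qquad\text{for }0\le z\le z_*:=8\bar\delta\sqrt M .$$
Integrating this tail gives $\mathbb E\exp\big(\min(\|A\xi\|,z_*)^2/(40\bar\delta)\big)\le3$. Each $A_t$ is a function of $O$, so (2) yields
$$\mathbb E\min(\|A_t\xi\|,z_*)^2\le40\bar\delta\,\big(I(y';O)+\ln3\big).$$

If at most $4\bar\delta M$ latent labels are corrupted, then $\|A\xi\|\le5\sqrt2\,\bar\delta\sqrt M\le z_*$ for all such $A$ simultaneously. By the Chernoff bound, the opposite event has probability at most $e^{(e-5)\bar\delta M}\le e^{-2\sqrt M}\le1/M$. Also $\|A_t\xi\|^2\le2M$ always. With (8), we conclude that
$$\mathbb E\|A_t\xi\|^2\le C(1+\bar\delta^2M/u^2). \tag{9}$$

*Step 5: combine the bounds.* Let $g_t$ be the projection onto the ball of radius $\rho$ of
$$\tau_0\Big(\frac{\rho}{\sqrt M}a_t+\frac1M\sum_{j\le G}J_{t,j}y_j\Big).$$
The target $\tau\bar g_t$ lies in this ball. Projection therefore cannot increase the squared error, and it caps that error at $4\rho^2$. The failure event in Step 1 and the change of model in Step 2 together cost at most $8\rho^2/M$.

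The gold term has error at most $\rho\omega G/M$. Using (5), (7), (9) and $\tau_0\bar\delta\le\omega$, the conditional error in the Gaussian model is at most
$$\frac{C\rho^2}M\Big(H^4\tau_0^2u+\frac{\omega^2M}{u^2}+\frac{\omega^2G^2}M+1\Big).$$
Here $\tau_0^2u=4b^2+(\omega^2M)^{1/3}$, $\;\omega^2M/u^2\le(\omega^2M)^{1/3}$, and $\omega^2G^2/M\le8\ln(2M)$. The bracket is thus at most $C\ln^5(MK)(M/G)^{1/3}$. ∎

## B Proof of the Lower Bound

We construct two noise rates that the algorithm cannot reliably distinguish, and show that its output cannot be nearly stationary under both.

We will choose a small $\kappa\in(0,1]$, a large $\Gamma$, and then a small $c$. The constants $C$ below do not depend on these choices. Set
$$d=\lceil\Gamma M^{2/3}(1+G)^{1/3}\rceil,\qquad n=\lfloor M/(2d)\rfloor,\qquad \varepsilon=\kappa/\sqrt d .$$
Taking $c$ small makes $n$ as large as we wish. In particular, $M/4\le dn\le M/2$.

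**The losses.** Use labels $\pm1$ and the MAE $1-y_j\phi_j(\Theta)$, as in Section 3, with $\Theta\in\mathbb R^{d+1}$. Form groups $1,\dots,d$ of size $n$, and put the remaining samples in group 0. Define
$$\phi_j(\Theta)=\tfrac12(\sin\Theta_i+\kappa\sin\Theta_0\sin2\Theta_i)\qquad\text{for $j$ in group } i\ge1,$$
$$\phi_j(\Theta)=\frac{dn}{2(M-dn)}\Big(\frac1d\sum_{i=1}^d\cos\Theta_i+\kappa\cos\Theta_0\Big)\qquad\text{for $j$ in group }0.$$
Then $|\phi_j|\le1$, $\|\nabla\phi_j\|\le2$ and $\|\nabla^2\phi_j\|\le4$, which gives the stated regularity.

Let $q_i$ be $\tau$ times the average clean label in group $i$, and let $U=d^{-1}\sum_{i\ge1}q_i\sin2\Theta_i$. Then
$$F=1-\frac{dn}{2\tau M}\Big[\frac1d\sum_{i\ge1}(q_i\sin\Theta_i+q_0\cos\Theta_i)+\kappa(U\sin\Theta_0+q_0\cos\Theta_0)\Big].$$
The prefactor is at least $1/8$, and $|q_i|\le1$. Hence $\|\nabla F(\Theta)\|\le\varepsilon$ implies
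$$\Big(\frac1d\sum_{i\ge1}(q_i\cos\Theta_i-q_0\sin\Theta_i)^2\Big)^{1/2}\le10\kappa, \tag{10}$$
$$|U\cos\Theta_0-q_0\sin\Theta_0|\le8/\sqrt d. \tag{11}$$

**The two models.** Let $r_0=1/4$. Draw $r_1,\dots,r_d$ independently from the density $\mu(r)=4\cos^2(2\pi r)$ on $[-1/4,1/4]$. This density satisfies
$$\mathbb E(\mu'/\mu)^2=-\mathbb E(\ln\mu)''=16\pi^2 .$$
Let $\delta=c_0/\sqrt{1+G}$ for a small absolute constant $c_0\le1/4$. The two models use
$$\tau_a=1/2,\qquad \tau_b=\sqrt{1/4+\delta}.$$
Both noise rates lie in $[1/4,1/2]$, and $\tau_b-\tau_a\le\delta$.

In model $\tau$, the clean labels of group $i$ are independent given $r$, with mean $r_i/\tau$. For a sample in that group,
$$\Pr(y_j,\tilde y_j\mid r)=\tfrac14(1+r_iy_j/\tau)(1+\tau y_j\tilde y_j).$$
Consequently,
$$\Pr(\tilde y_j\mid r)=\frac{1+r_i\tilde y_j}2,\qquad \mathbb E[\tau y_j\mid r,\tilde y]=\frac{r_i+\tau^2\tilde y_j}{1+r_i\tilde y_j}. \tag{12}$$

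Let $D$ consist of the algorithm's random seed, $\tilde y$, and the verified indices and labels. By (12), $(r,\tilde y)$ has the same law in both models. Given $(r,\tilde y)$, the clean labels are independent. Their conditional probabilities are bounded away from zero and differ between the models by at most $C\delta$.

The chain rule therefore bounds the KL divergence between the two laws of $(r,D)$ by $CG\delta^2$, even under adaptive verification. By Pinsker's inequality, we can fix $c_0$ so that their total variation distance is at most $1/4$.

Suppose, for a contradiction, that in both models
$$\Pr(\|\nabla F(\widehat\Theta)\|>\varepsilon)\le1/20. \tag{13}$$
Define
$$\psi_i=\sin2\widehat\Theta_i,\qquad S_i=\sum_{j\text{ in group }i}\frac{\tilde y_j}{1+r_i\tilde y_j},\qquad W=\sum_{i=1}^d\psi_iS_i .$$

**Stationarity in $\Theta_0$ makes $W$ small.** Evaluate $U$ at $\widehat\Theta$, and let $U_\tau$ be its conditional mean given $(r,D)$ in model $\tau$. Given $(r,D)$, the unverified labels remain independent, with the means in (12). In model $\tau$, therefore,
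$$\mathbb E(U-U_\tau)^2\le C/M,\qquad \mathbb E(q_0-1/4)^2\le C/M .$$
By (11), (13) and Chebyshev's inequality, the event
$$|U_\tau\cos\widehat\Theta_0-\tfrac14\sin\widehat\Theta_0|\le C/\sqrt d \tag{14}$$
has probability at least $0.9$ in model $\tau$.

This event depends only on $(r,D)$. So in model $\tau_a$, with probability at least $1-0.1-0.1-0.25=0.55$, it holds for both values of $\tau$. For large $\Gamma$ its right side is at most $0.1$. Since $|U_\tau|\le1$, this forces $|\cos\widehat\Theta_0|\ge0.1$. Subtracting the two instances of (14) then gives $|U_{\tau_b}-U_{\tau_a}|\le C/\sqrt d$.

On the other hand, (12) gives
$$\Big|\frac{dn}\delta(U_{\tau_b}-U_{\tau_a})-W\Big|\le3G.$$
Indeed, the unverified terms agree exactly, and each verified term differs by at most $1+4/3$. Thus, with probability at least $0.55$ in model $\tau_a$,
$$|W|\le C\Big(\frac M{\delta\sqrt d}+G\Big). \tag{15}$$

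**Stationarity in the other coordinates makes $W$ large.** Work in model $\tau_a$. Given $D$, the variables $r_1,\dots,r_d$ are independent. The posterior density of $r_i$ is proportional to
$$\mu(r_i)\prod_{j\text{ unverified}}(1+r_i\tilde y_j)\prod_{j\text{ verified}}(1+2r_iy_j),$$
where both products range over group $i$. Let $Y_i$ be its logarithmic derivative at $r_i$.

This density and its derivative vanish at both endpoints. Integration by parts gives
$$\mathbb E[Y_i\mid D]=0,\qquad \mathbb EY_i^2=-\mathbb E\,\partial_{r_i}Y_i\le16\pi^2+16n .$$
The $\psi_i$ are functions of $D$ bounded by one, so $\mathbb E(\sum_i\psi_iY_i)^2\le CM$.

Put $h=-\mu'/\mu$. The difference between $Y_i$ and $S_i-h(r_i)$ is at most six times the number of verified labels in group $i$. Hence, with probability at least $0.9$,
$$W\ge\sum_i\psi_ih(r_i)-C(\sqrt M+G). \tag{16}$$

Define $\psi^*(r)=\sin(2\arctan4r)=8r/(1+16r^2)$. It is strictly increasing on $[-1/4,1/4]$. Integration by parts therefore gives an absolute constant
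$$c_1:=\mathbb E[\psi^*(r_i)h(r_i)]=\mathbb E(\psi^*)'(r_i)>0 .$$
By the Chebyshev and Markov inequalities, with probability at least $0.9$,
$$\sum_i\psi^*(r_i)h(r_i)\ge c_1d-C\sqrt d,\qquad \sum_ih(r_i)^2\le Cd. \tag{17}$$

For every angle $\vartheta$,
$$|\sin2\vartheta-\psi^*(r)|\le2|\sin(\vartheta-\arctan4r)|\le8\,|r\cos\vartheta-\tfrac14\sin\vartheta| .$$
Also $\mathbb E(q_i-r_i)^2\le1/n$ for all $i\ge0$. By (10), (13) and Markov's inequality, with probability at least $0.9$,
$$\Big(\frac1d\sum_i(\psi_i-\psi^*(r_i))^2\Big)^{1/2}\le C(\kappa+n^{-1/2}). \tag{18}$$

Combining (16)–(18) by Cauchy–Schwarz shows that, with probability at least $0.7$,
$$W\ge c_1d-C(\kappa+n^{-1/2})d-C(\sqrt M+G). \tag{19}$$

**Conclusion.** The events (15) and (19) intersect. Dividing by $d$ and substituting its definition gives
$$c_1\le C\Big(\kappa+n^{-1/2}+\frac{\sqrt M+G}d+\frac M{\delta d^{3/2}}\Big)\le C\Big(\kappa+n^{-1/2}+\frac2\Gamma+\frac1{c_0\Gamma^{3/2}}\Big).$$
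This is false when $\kappa$ is small, $\Gamma$ is large, and $c$ is small enough to make $n$ large.

So (13) fails in one of the two models, and in that model $\mathbb E\|\nabla F(\widehat\Theta)\|^2\ge\kappa^2/(20d)$. This expectation averages over the clean labels, so some fixed choice of them attains the bound. Decreasing $c$ if necessary proves Theorem 3. ∎
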